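\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1}\quad}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Cellular Tree Classifiers Compete with\\ All Axis-Parallel Decision Trees}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent In a cellular tree classifier, each node decides whether and where to cut from the data it receives. It is told neither the sample size $n$ nor its own position. Biau and Devroye proved that such a classifier can be consistent when the marginals are nonatomic. Under the same assumption, we construct a deterministic cellular classifier, with binary axis-parallel cuts and no tuning parameter, that is strongly consistent and competes with every axis-parallel tree on $\mathbb R^d$. Under a margin condition with unknown exponent $\alpha$, its excess risk is bounded, up to a constant factor and for all $K\le n$ at once, by that of the best tree with $K$ leaves plus $(K\log(2dn/K)/n)^{(1+\alpha)/(2+\alpha)}$. Such rates were known for globally optimized trees tuned with outside information. Our cells coordinate through the divisibility of their sizes by powers of $3$. We also give a simpler cellular classifier that is strongly consistent for all distributions and adapts, with no logarithmic loss, to H\"older smoothness at most one and to the margin.

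\medskip
\noindent\emph{Index Terms} --- Classification, tree classifiers, cellular computation, oracle inequality, margin condition, strong consistency.

\medskip
\noindent\emph{Mathematics Subject Classification}: 62G05, 62G20, 62H30.
\end{abstract}

\section{Introduction}
\subsection{The problem}

We study how much accuracy is lost when a classification tree must be built without central control. In the model of Biau and Devroye (2013, 2014), all nodes, called cells, run the same program. A cell looks at its data and either takes a majority vote or cuts the data in two and hands the parts to new cells. Nothing else is passed on.

Let $(\bX,Y),(\bX_1,Y_1),(\bX_2,Y_2),\ldots$ be i.i.d.\ in $\mathbb R^d\times\{0,1\}$, and let $\mu$ be the law of $\bX$. Put
$$f(\bx)=2\PP\{Y=1\,|\,\bX=\bx\}-1,\qquad L(g)=\PP\{g(\bX)\ne Y\}.$$
The Bayes rule $g^\star=\mathbf 1_{[f>0]}$ has error $L^\star$, and the excess risk of $g$ is
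$$\cE(g)=L(g)-L^\star=\int |f|\,\mathbf 1_{[g\ne g^\star]}\,{\rm d}\mu .$$
The main theorem of Biau and Devroye (2013, Theorem 4.1) provides a deterministic cellular classifier $g_n$, built from the first $n$ observations, such that $\E L(g_n)\to L^\star$ whenever the marginals of $\bX$ are nonatomic. They leave open the rate of convergence and its minimax theory.

Our main result, Theorem \ref{main}, keeps their model and their assumption and uses a new classifier. It gives $L(g_n)\to L^\star$ almost surely and
\begin{equation}\label{oracle}
\E L(g_n)-L^\star\le C\left(L_K-L^\star+t\,\PP\{|f(\bX)|<t\}+\frac{K\log(2dn/K)}{nt}\right)
\end{equation}
for all $1\le K\le n$ and $t\in(0,1]$. Here $C$ is an absolute constant, and $L_K$ is the infimum of the error over \emph{all} axis-parallel trees with at most $K$ leaves, whatever their depth, directions and thresholds. A complementary result, Theorem \ref{dyadic}, removes the assumption on atoms from the consistency statement and attains the exact minimax order on H\"older classes.

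\subsection{Global and local tree design}

The usual way to size a tree is to charge a price for each leaf and to tune that price globally, as in CART (Breiman et al., 1984). Oracle inequalities for penalized dyadic trees are due to Donoho (1997), Scott and Nowak (2006) and Blanchard et al.\ (2007). See also Mansour and McAllester (2000) for bounds that decompose along the tree, and Binev et al.\ (2014) for rates, up to logarithms, under smoothness and margin conditions. Xu, Cai and Tan (2026) analyze a top-down stopping rule for regression trees, with a threshold that depends on $n$.

The closest result to (\ref{oracle}) is that of Xu, Ghosh and Tan (2026, Section 3.2). For empirical risk minimization over all axis-parallel trees, they obtain the remainder $(K\log(nd)/n)^{(1+\alpha)/(2+\alpha)}$ under the margin condition of Mammen and Tsybakov (1999). Their procedure is given either $K$, or a penalty that depends on $n$ and on the margin parameters. Ours is given none of these, and is cellular. On the other hand, they allow atoms, and their constant in front of $L_K-L^\star$ can be taken close to one, whereas ours is large.

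Several of our ingredients are classical. Cells explore their own subtrees, as in Biau and Devroye (2013). They judge a tree by comparing it with competitors, in the manner of Lepski (1990) and Goldenshluger and Lepski (2011), and by the diameter of the set of near-minimizers, as in Koltchinskii (2006). The proofs use union bounds weighted by code lengths (Barron, 1991) and symmetrization (Vapnik and Chervonenkis, 1971). What we add is a way for cells to transmit a price, and to revise it without accumulating losses.

\section{Cellular tree classifiers}
\subsection{The model}

A \emph{tree} $g$ is a finite binary tree with a test $x_j\le s$ at each internal node and a label in $\{0,1\}$ at each leaf. Points that pass the test go left. We write $|g|$ for the number of leaves.

We identify a cell with the nonempty set $S\subset[n]=\{1,\ldots,n\}$ of indices of its observations. The indices are only a notation, and the cell does not see them. A \emph{cut} of $S$ is a partition $(S',S'')$ into nonempty left and right parts by a test $x_j\le s$. A cellular classifier is given by two measurable functions of the observations in a cell: a decision $\theta\in\{0,1\}$, and the test to be used if $\theta=1$. If $\theta=0$, the cell is a leaf and takes the majority label, with ties going to $0$. The construction starts from $[n]$, and it ends because each cut produces smaller cells.

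For trees $g,h$ and $t>0$, define
\begin{align*}
e_S(g)&=\sum_{i\in S}\mathbf 1_{[g(\bX_i)\ne Y_i]},&
D_S(g,h)&=\sum_{i\in S}\mathbf 1_{[g(\bX_i)\ne h(\bX_i)]},\\
r_S(g)&=\sum_{i\in S}|f(\bX_i)|\mathbf 1_{[g(\bX_i)\ne g^\star(\bX_i)]},&
\nu_S(t)&=\sum_{i\in S}\mathbf 1_{[|f(\bX_i)|<t]}.
\end{align*}
Let $\ell=3+\log d$. If $N(A)$ points of $S$ fall in the leaf $A$, the \emph{complexity} of $g$ on $S$ is
$$c_S(g)=\sum_{A:\,N(A)>0}\big(\ell+2\log N(A)\big).$$
A cell can compute $e_S$, $D_S$ and $c_S$. The quantities $r_S$ and $\nu_S$ occur only in proofs. We drop the subscript when $S=[n]$.

Let $\cT(S)$ be the set of trees in which every leaf receives a point of $S$. By deleting tests, any tree can be reduced to a member of $\cT(S)$ with the same complexity and the same values on $S$. We identify the nodes of a tree in $\cT(S)$ with the subsets of $S$ that reach them. A \emph{pruning} is a partition of $S$ into such nodes, which are then called blocks.

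\begin{fact}\label{basic}
Let $\omega(K)=K(\ell+2\log(n/K))$.
\begin{enumerate}
\item[$(i)$] If $|g|\le K\le n$, then $\ell+2\log|S|\le c_S(g)\le\omega(K)\le5K\log(2dn/K)$. Also, $c_S(g)$ is nondecreasing in $S$.
\item[$(ii)$] $tD_S(g,h)\le r_S(g)+r_S(h)+t\nu_S(t)$.
\end{enumerate}
\end{fact}
\noindent{\bf Proof}\quad The lower bound in $(i)$ follows by merging leaves, since $N_1+N_2\le2N_1N_2$ and $2\log 2\le\ell$. The upper bound follows from Jensen's inequality and the fact that $\omega$ increases on $(0,n]$. Monotonicity in $S$ is clear. For $(ii)$, a point where $g\ne h$ and $|f|\ge t$ contributes at least $t$ to $r_S(g)+r_S(h)$.\fin

Below, $C$ denotes a constant whose value may change from line to line.

\subsection{Can cells agree on a price?}

For a fixed $\lambda$, the criterion $e_S+2\lambda c_S$ is a sum over leaves. Each subtree of a minimizer is therefore a minimizer for its own data, and the minimizer is cellular. The trouble is that the right $\lambda$, which is of order $1/t$ in (\ref{oracle}), depends on $n$ and on the whole distribution.

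A parent does control one thing that its children can observe, namely their sizes. By moving a threshold past about $\lambda$ points, which costs no more than one leaf, it can write $\lambda$ into both sizes. However, the root does not know that it is the root, and it reads a meaningless price in $n$. It must be allowed to overrule that price, and then so must every cell. If each revision lost a constant factor, the losses would multiply along the tree. In Section 4, a revision is allowed only when it halves a certain observable bound, and this makes the losses summable.

We begin in Section 3 with a simpler classifier, whose cuts come from a fixed hierarchy and which needs no messages. Section 5 proves the main theorem, and Section 6 contains the technical tools for both constructions.

\section{A cellular tree classifier with dyadic cuts}

Map $\mathbb R^d$ onto $(0,1)^d$ by applying $u\mapsto1/2+\arctan(u)/\pi$ to each coordinate, and halve the cube repeatedly in the directions $1,\ldots,d,1,\ldots$ This defines a fixed binary hierarchy of boxes of $\mathbb R^d$. Let $\Pi_k$ be the partition into the $2^{dk}$ boxes at depth $dk$.

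A cell whose points are not all equal finds the smallest box of the hierarchy that contains them. The hyperplane that halves this box gives its cut. Repeating this until each part consists of identical points produces the \emph{skeleton} of the cell, which does not depend on the labels. The nodes of the skeleton of $[n]$ are exactly the nonempty sets $\{i:\bX_i\in A\}$ with $A$ in the hierarchy.

Put $V(I)=\sum_{i\in I}(2Y_i-1)$. Let $s=1$ if $V(S)>0$, and $s=-1$ otherwise. A pruning $\cP$ of the skeleton of $S$ is a \emph{witness} against the majority of $S$ if
$$\sum_{I\in\cP}\frac{(-sV(I))_+^2}{|I|}>32\,|\cP| .$$
\begin{center}
\fbox{\textsf{Put $\theta=1$ if and only if there is a witness.}}
\end{center}
The trivial pruning $\{S\}$ is never a witness, so a cut exists whenever $\theta=1$.

\begin{theo}\label{dyadic}
Let $g_n$ be this classifier.
\begin{enumerate}
\item[$(i)$] For every distribution of $(\bX,Y)$, $L(g_n)\to L^\star$ almost surely.
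\item[$(ii)$] Let $\beta\in(0,1]$ and $\alpha\ge0$. Assume that $\mu$ is supported on a compact set $\mathcal C$, that $|f(\bx)-f(\bx')|\le H\|\bx-\bx'\|^\beta$ on $\mathcal C$, and that $\PP\{0<|f(\bX)|\le t\}\le Mt^\alpha$ for all $t>0$. Then
$$\E L(g_n)-L^\star\le C\,n^{-\beta(1+\alpha)/((2+\alpha)\beta+d)},$$
where $C$ depends only on $d,\mathcal C,\alpha,\beta,H$ and $M$.
\end{enumerate}
\end{theo}

For $\alpha>0$, Audibert and Tsybakov (2007, Theorem 4.1) prove a minimax lower bound of this order over all classifiers, even when $\mu$ has a bounded density. Outside the cellular model, adaptation to $\alpha$ and $\beta$ can be achieved by aggregation (Lecu\'e, 2006).
\medskip

\pf{Theorem \ref{dyadic}}
Condition on the $\bX_i$'s, and put $F(I)=\sum_{i\in I}f(\bX_i)$ and $Z(I)=V(I)-F(I)$. Hoeffding's lemma gives $\E e^{uZ(I)}\le e^{u^2|I|/2}$. Averaging over a centered Gaussian $u$ of variance $1/(2|I|)$ yields $\E e^{Z(I)^2/(4|I|)}\le\sqrt2$. Let
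$$\Xi=\max_{\cP}\Big(\sum_{I\in\cP}\frac{Z(I)^2}{|I|}-8|\cP|\Big)_+,$$
where $\cP$ ranges over the prunings of the skeleton of $[n]$. At most $4^{m-1}$ of them have $m$ blocks, and disjoint blocks are independent. Hence, for $x\ge0$,
\begin{equation}\label{Xi}
\PP\{\Xi>x\}\le\sum_{m\ge1}4^{m-1}2^{m/2}e^{-2m-x/4}\le e^{-x/4}.
\end{equation}

Fix $t\in(0,1]$ and a classifier $h$ that is constant on each of the $K=2^{dk}$ boxes of $\Pi_k$. Let $q_I=\sum_{i\in I}f(\bX_i)^2\mathbf 1_{[h(\bX_i)\ne g^\star(\bX_i)]}$ and $q=q_{[n]}$. For a block $I$ inside one box, let $\sigma_I$ be the value of $2h-1$ on that box.

Start with the pruning induced by $\Pi_k$. As long as some block is a cell that $g_n$ splits and whose majority agrees with $h$, replace it by the blocks of one of its witnesses. Call the final pruning $\cP$. A block that contributes to the sum in one of these witnesses has $\sigma_IV(I)<0$, so it is never replaced afterwards. Moreover $(-\sigma_IF(I))_+^2\le r_I(h)^2\le|I|q_I$. Therefore
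$$32(|\cP|-K)\le\sum_{I\in\cP}\frac{(-\sigma_IV(I))_+^2}{|I|}\le16|\cP|+2\Xi+2q,$$
that is,
\begin{equation}\label{size}
|\cP|\le2K+(\Xi+q)/8.
\end{equation}

Each block of $\cP$ is either a cell split by $g_n$, in which case we call it \emph{unresolved}, or a subset of a leaf of $g_n$. Call a block \emph{suspect} if it is unresolved, or if the label of its leaf differs from that of $h$. An unresolved block has $\sigma_IV(I)\le0$. The blocks inside a given leaf, if there are any, form a pruning of its skeleton, and this pruning is not a witness. So the sum of $(\sigma_IV(I))_+^2/|I|$ over suspect blocks is at most $32|\cP|$. Put $w_I=(\sigma_IF(I))_+^2/|I|$ for suspect blocks and $w_I=0$ for the others. Then
$$\sum_{I\in\cP}w_I\le80|\cP|+2\Xi .$$

Let $U_I=\sum_{i\in I}|f(\bX_i)|=\sigma_IF(I)+2r_I(h)$. For a suspect block,
$$\sigma_IF(I)\le\frac{w_I}{2t}+\frac{t|I|}2\le\frac{w_I}{2t}+\frac{U_I+t\nu_I(t)}2 .$$
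Since $r_I(h)\le q_I/t+t\nu_I(t)$ for every block, suspect blocks satisfy $U_I\le(w_I+4q_I)/t+5t\nu_I(t)$.

For $y\in\{0,1\}$, let $G_y$ be the tree $g_n$ with each unresolved block turned into a leaf labeled $y$. Its leaves are unions of blocks, so $G_y\in\cT([n])$ and $|G_y|\le|\cP|$. We have $r_I(G_y)\le U_I$ on all blocks, and $r_I(G_y)=r_I(h)$ on those that are not suspect. Summing, and grouping the blocks by box,
\begin{equation}\label{loss}
r(G_y)\le\frac{80|\cP|+2\Xi+4q}t+5\Gamma,\qquad\Gamma=\sum_{J}\min\big(t\nu_J(t),U_J\big),
\end{equation}
where $J$ runs over the blocks induced by $\Pi_k$. At each point of $\mathbb R^d$, $g_n$ equals $G_0$ or $G_1$, whence $\cE(g_n)\le\cE(G_0)+\cE(G_1)$. For $\varepsilon\in(0,1]$, the inequality $\log u\le u$ gives $\omega(|\cP|)\le|\cP|(\ell+2\log(1/\varepsilon))+2\varepsilon n$. By (\ref{size}), (\ref{loss}) and Proposition \ref{transfer}, with probability at least $1-n^{-2}$,
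\begin{equation}\label{dy}
\cE(g_n)\le C\left[\frac{K+\Xi+q}n\Big(\frac1t+\ell+\log\frac1\varepsilon\Big)+\frac\Gamma n+\varepsilon\right].
\end{equation}

The partitions $\Pi_k$ are nested and generate the Borel sets, so we may choose $k$ and $h$ with $\cE(h)\le t^2$. Take $\varepsilon=t$, and note that $q\le r(h)$ and $\Gamma\le tn$. By (\ref{Xi}), the Borel--Cantelli lemma and the law of large numbers, $\limsup\cE(g_n)\le C\ell t$ almost surely. Letting $t\to0$ proves $(i)$.

For $(ii)$, take $t=n^{-\beta/((2+\alpha)\beta+d)}$ and $\varepsilon=t^{1+\alpha}$. The sets $A\cap\mathcal C$, $A\in\Pi_k$, have diameter at most $C2^{-k}$. We can thus arrange that $f$ oscillates by at most $t$ on each of them, with $K\le Ct^{-d/\beta}=Cnt^{2+\alpha}$. Let $h$ agree with $g^\star$ at one point of each nonempty $A\cap\mathcal C$. Then $|f|\le t$ wherever $h\ne g^\star$ on $\mathcal C$, so $\E q\le Mnt^{2+\alpha}$. If $\nu_J(t)>0$, then almost surely $|f|\le2t$ on all of $J$, so $\E\Gamma\le Mn(2t)^{1+\alpha}$. Finally, $\E\Xi\le4$. Taking expectations in (\ref{dy}) gives $\E\cE(g_n)\le Ct^{1+\alpha}$.\fin

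\section{A cellular tree classifier with optimized cuts}

The \emph{price} $\lambda(S)$ of a cell is the largest power of $3$ that divides $|S|$. A cut is \emph{preserving} if both parts have the same price as $S$. (Base $2$ would not do, because the sum of two odd numbers is even.) In this section, thresholds are placed at the largest coordinate of the left part.

The \emph{plan} $T_S$ is the tree that minimizes
$$e_S(g)+2\lambda(S)c_S(g)$$
among the trees of $\cT(S)$ all of whose cuts are preserving. We define it recursively. It is the best of the following options: a single leaf with the majority label, or a preserving cut $(S',S'')$ followed by $T_{S'}$ and $T_{S''}$. Ties go to the leaf, then to the smallest direction, then to the smallest threshold. Thus every node $I$ of $T_S$ has price $\lambda(S)$, and the subtree rooted at $I$ is $T_I$.

The cell then assesses its plan. With $\lambda=\lambda(S)$ and $T=T_S$, let $b(S)$ be the smallest number $b$ such that, for all trees $h$,
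\begin{align}
\lambda c_S(T)&\le b,\label{B1}\\
e_S(T)-e_S(h)&\le b+2\sqrt{D_S(T,h)\,c_S(h)},\label{B2}\\
2D_S(T,h)/\lambda&\le b+e_S(h)-e_S(T)+\lambda c_S(h).\label{B3}
\end{align}
Only finitely many distinct inequalities occur here. Condition (\ref{B2}) detects a price that is too high: some tree is significantly better than the plan. Condition (\ref{B3}) detects a price that is too low: some tree is far from the plan and yet almost as good. The \emph{budget} of $S$ is
$$B(S)=\max\Big\{\sum_{I\in\cP}b(I):\ \cP\mbox{ is a pruning of }T_S\Big\}.$$
Clearly $B(S)\ge b(S)$. Moreover, if $(S',S'')$ is the first cut of $T_S$, then
\begin{equation}\label{super}
B(S')+B(S'')\le B(S).
\end{equation}

Finally, a \emph{trim} is any cut $(S',S'')$ in the first direction with $|S'|\ge|S''|$. It gives $S'$ a possibly different price. We call $S''$ the \emph{scrap}. The scrap is processed like any other cell, but the analysis counts it as lost.

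\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}\sffamily
\begin{enumerate}
\item If some trim satisfies $B(S')+|S''|\le B(S)/2$, perform the trim that minimizes $B(S')+|S''|$ (the one with the smallest threshold in case of a tie).
\item Otherwise, follow the plan: put $\theta=0$ if $T_S$ is a leaf, and perform the first cut of $T_S$ if it is not.
\end{enumerate}
\end{minipage}}
\end{center}

This rule uses only the observations in $S$. It is deterministic, ignores the order of the observations, and is invariant under strictly increasing transformations of the axes.

\begin{theo}\label{main}
Let $g_n$ be this classifier, and suppose that $\bX$ has nonatomic marginals. Then $L(g_n)\to L^\star$ almost surely. Moreover, there is an absolute constant $C$ such that, for all $d\ge1$, $1\le K\le n$ and $t\in(0,1]$,
$$\E L(g_n)-L^\star\le C\left(L_K-L^\star+t\,\PP\{|f(\bX)|<t\}+\frac{K\log(2dn/K)}{nt}\right).$$
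\end{theo}

\begin{cor}\label{margin}
If in addition $\PP\{|f(\bX)|<t\}\le Mt^\alpha$ for all $t>0$, where $\alpha\ge0$, then
$$\E L(g_n)-L^\star\le C\min_{K\le n}\left\{L_K-L^\star+(1+M)\Big(\frac{K\log(2dn/K)}n\Big)^{\frac{1+\alpha}{2+\alpha}}\right\}.$$
\end{cor}
\pf{Corollary \ref{margin}} Take $t^{2+\alpha}=K\log(2dn/K)/n$ if this is at most $1$. Otherwise there is nothing to prove.\fin

\begin{rem}
The dimension enters only through $\log d$. Suppose, in Corollary \ref{margin}, that $\bX\in[0,1]^d$ and that $f$ is a $\beta$-H\"older function, $\beta\le1$, of $p$ unknown coordinates. A grid with $K=k^p$ cells gives $L_K-L^\star={\rm O}(k^{-\beta(1+\alpha)})$. The excess risk is then of order at most $(\log(2dn)/n)^{\beta(1+\alpha)/((2+\alpha)\beta+p)}$.
\end{rem}

\begin{rem}
If $g^\star$ is a tree with $K$ leaves and $|f|\ge t$, the bound becomes $CK\log(2dn/K)/(nt)$. Such trees shatter $K$ points. By Theorem 4 of Massart and N\'ed\'elec (2006), for $2\le K\le n$ and $t\ge\sqrt{K/n}$, every classifier has excess risk at least a constant times $K/(nt)$ for some distribution with these two properties. Spreading each shattered point over a small cube makes the marginals nonatomic. Apart from the logarithm, the last term of Theorem \ref{main} therefore cannot be improved.
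\end{rem}

Theorem \ref{main} is a statistical statement. The cells perform exhaustive searches, and we make no claim of computational efficiency. We do not know whether the same inequality can be achieved in the presence of atoms, where a parent cannot adjust the sizes of its children.

\section{Proof of Theorem \ref{main}}
\subsection{Notation and preliminary results}

All constants in this section are absolute. Almost surely, no two observations share a coordinate value, and we assume that this is so. Put
$$Z_S(g,h)=e_S(g)-e_S(h)-\big(r_S(g)-r_S(h)\big).$$
Given the $\bX_i$'s, and for fixed $S,g,h$, this is a sum of $D_S(g,h)$ independent centered variables, each with a range of length at most $2$. With $0/0=0$, define
$$\xi_S(g)=\max_h\left(\frac{Z_S(g,h)^2}{2D_S(g,h)}-c_S(h)\right)_+,$$
so that
\begin{equation}\label{xi}
|Z_S(g,h)|\le\sqrt{2D_S(g,h)\big(c_S(h)+\xi_S(g)\big)}.
\end{equation}

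Let $\mathcal S$ consist of $[n]$ and of the left parts of its trims. Propositions \ref{noise} and \ref{transfer} provide an event $\Omega_n$, of probability at least $1-n^{-2}$, on which
\begin{equation}\label{sumxi}
\sum_{I\in\cP}\xi_I(g)\le6c_S(g)\quad\mbox{for all }S\in\mathcal S,\ g\in\cT(S)\mbox{ and prunings $\cP$ of }g,
\end{equation}
and
\begin{equation}\label{tr}
n\cE(g)\le3r(g)+14c(g)\quad\mbox{for all }g\in\cT([n]).
\end{equation}
By (\ref{xi}), and (\ref{sumxi}) with the trivial pruning, we have on $\Omega_n$
\begin{equation}\label{dev}
|Z_S(g,h)|\le\frac{D_S(g,h)}{2\rho}+\rho\big(6c_S(g)+c_S(h)\big)
\end{equation}
for all $S\in\mathcal S$, all trees $g,h$ and all $\rho>0$. The roles of $g$ and $h$ can be exchanged.

Fix $t\in(0,1]$ and a tree $h^\circ$ with at most $K\le n$ leaves, and set
$$R=r(h^\circ)+t\nu(t)+\omega(K)/t .$$
Our goal is the inequality $n\cE(g_n)\le CR$ on $\Omega_n$. It is trivial if $n<36/t$, so we assume $n\ge36/t$. The first proposition says that the root can reach a good price.

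\begin{pro}\label{goodtrim}
On $\Omega_n$, there is a trim $(S,S'')$ of $[n]$ with $B(S)+|S''|\le CR$.
\end{pro}
\pf{Proposition \ref{goodtrim}}
Let $\lambda$ be the power of $3$ in $[3/t,9/t)$. Among any $2\lambda$ consecutive integers, one is divisible by $\lambda$ and not by $3\lambda$. As $n\ge4\lambda$, there is a trim with $\lambda(S)=\lambda$ and $|S''|\le2\lambda$. Write $T=T_S$.

By Lemma \ref{round}, some $h\in\cT(S)$ with preserving cuts has $|h|\le K$ and $r_S(h)\le r(h^\circ)+2\lambda K$. The optimality of $T$ and (\ref{dev}) give
$$r_S(T)-r_S(h)\le2\lambda\big(c_S(h)-c_S(T)\big)+\frac{D_S(T,h)}{2\lambda}+\lambda\big(c_S(T)+6c_S(h)\big).$$
Since $1/\lambda\le t$, Fact \ref{basic} yields
\begin{equation}\label{plan}
\tfrac12r_S(T)+\lambda c_S(T)\le\tfrac32r_S(h)+\tfrac12t\nu(t)+8\lambda\omega(K)\le CR .
\end{equation}

Now let $I$ be a node of $T$, let $h$ be any tree, and put $D=D_I(T,h)$. By (\ref{xi}), $Z_I(T,h)$ is bounded both by $\sqrt{2Dc_I(h)}+D/(2\lambda)+\lambda\xi_I(T)$ and by $\lambda c_I(h)+D/(2\lambda)+\lambda\xi_I(T)$. Consequently, each of the two quantities
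$$e_I(T)-e_I(h)-2\sqrt{Dc_I(h)}\qquad\mbox{and}\qquad e_I(T)-e_I(h)+2D/\lambda-\lambda c_I(h)$$
is at most
$$r_I(T)-r_I(h)+\frac{5D}{2\lambda}+\lambda\xi_I(T)\le2r_I(T)+t\nu_I(t)+\lambda\xi_I(T).$$
The last step uses $5/(2\lambda)\le t$ and Fact \ref{basic}$(ii)$. Since $T_I$ is the subtree of $T$ at $I$,
$$b(I)\le\lambda c_I(T)+2r_I(T)+t\nu_I(t)+\lambda\xi_I(T).$$
Summing over a pruning and using (\ref{sumxi}), we get $B(S)\le7\lambda c_S(T)+2r_S(T)+t\nu(t)$. Inequality (\ref{plan}) and $|S''|\le18/t$ complete the proof.\fin

Next, we compare the plan of a cell with the tree that its descendants actually build. We pass from one to the other by admitting lower and lower prices. For a trim $(S',S'')$ and a tree $g\in\cT(S')$, let $\bar g\in\cT(S)$ consist of the trim, with $g$ on the left and a leaf labeled $0$ on the right. For $\rho\in\{1,3,9,\ldots\}$, define $G_S^\rho\in\cT(S)$ recursively, according to what the cell $S$ does.
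\begin{itemize}
\item If $S$ stops, $G_S^\rho=T_S$.
\item If $S$ performs the first cut of its plan, $G_S^\rho$ is this cut followed by $G_{S'}^\rho$ and $G_{S''}^\rho$.
\item If $S$ trims, that is, applies item 1 of the rule, then $G_S^\rho=\overline{G_{S'}^\rho}$ when $\rho\le\min(\lambda(S),\lambda(S'))$, and $G_S^\rho=T_S$ otherwise.
\end{itemize}
By induction, $G_S^\rho=T_S$ for $\rho>\lambda(S)$. At the other end, $G_S^1$ is the tree actually built from $S$, with the scraps collapsed into leaves. Let $W(S)$ be the number of points in these scrap leaves. The following proposition is deterministic. Sums over $\rho$ run over powers of $3$.

\begin{pro}\label{inv}
For every cell $S$:
\begin{enumerate}
\item[$(i)$] $W(S)\le B(S)$;
\item[$(ii)$] $\sum_{\rho\le\lambda(S)}\rho\,c_S(G_S^\rho)\le5B(S)$;
\item[$(iii)$] $e_S(G_S^\rho)-e_S(T_S)\le10B(S)$ for all $\rho$;
\item[$(iv)$] $\sum_{\rho\le\lambda(S)}D_S(G_S^\rho,G_S^{3\rho})/\rho\le16B(S)$.
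\end{enumerate}
\end{pro}
\pf{Proposition \ref{inv}}
We argue by induction on $|S|$. If $S$ stops, only $(ii)$ needs a proof, and it follows from (\ref{B1}) and $\sum_{\rho\le\lambda}\rho\le3\lambda/2$. If $S$ performs the first cut of its plan, both children have price $\lambda(S)$. Each left-hand side is then the sum of those of the children, and (\ref{super}) applies.

Suppose that $S$ trims. Write $\lambda,T,B$ for the price, plan and budget of $S$, and $\lambda',T',B'$ for those of $S'$. With $j=|S''|$,
\begin{equation}\label{half}
B'+j\le B/2 .
\end{equation}
The scrap leaf has complexity $w=\ell+2\log j$. As $j\le|S'|$, Fact \ref{basic}$(i)$ gives $w\le c_{S'}(T')$. Hence, by (\ref{B1}),
\begin{equation}\label{w}
\lambda'w\le B'\qquad\mbox{and}\qquad\lambda'c_S(\overline{T'})\le2B'.
\end{equation}
Statement $(i)$ holds because $W(S)=j+W(S')\le j+B'$. The sum in $(ii)$ is at most
$$5B'+\tfrac32\lambda'w+\tfrac32\lambda c_S(T)\le\tfrac{13}2B'+\tfrac32B\le5B .$$

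For the other two statements we compare the old and new plans. Let
$$\Delta=e_{S'}(T')-e_{S'}(T),\qquad D=D_{S'}(T,T').$$

\emph{Case $\lambda\le\lambda'$.} Apply (\ref{B2}) in $S'$ with $h=T$, and (\ref{B3}) in $S$ with $h=\overline{T'}$. Using (\ref{half}) and (\ref{w}), we obtain
\begin{align*}
\Delta&\le B'+D/\lambda+\lambda c_S(T)\le\tfrac32B+D/\lambda,\\
2D/\lambda&\le B+\Delta+j+2B'\le2B+\Delta .
\end{align*}
It follows that $D/\lambda\le\frac72B$ and $\Delta\le5B$.

\emph{Case $\lambda'<\lambda$.} Apply (\ref{B3}) in $S'$ with $h=T$, and (\ref{B2}) in $S$ with $h=\overline{T'}$. This time,
\begin{align*}
2D/\lambda'&\le B'-\Delta+\lambda'c_S(T)\le\tfrac32B-\Delta,\\
-\Delta&\le j+B+(D+j)/\lambda'+2B'\le2B+D/\lambda' .
\end{align*}
It follows that $\Delta\le\frac32B$ and
\begin{equation}\label{down}
D/\lambda'\le\tfrac72B .
\end{equation}

In both cases $\Delta\le5B$. If $\rho>\min(\lambda,\lambda')$, the left-hand side of $(iii)$ is zero. Otherwise it is at most $j+10B'+\Delta\le10B$. This proves $(iii)$.

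In $(iv)$, the terms with $\rho>\min(\lambda,\lambda')$ vanish, and those with $\rho<\min(\lambda,\lambda')$ equal the corresponding terms for $S'$. One term remains. If $\lambda'<\lambda$, it satisfies
$$\frac{D_S(G_S^{\lambda'},T)}{\lambda'}\le\frac{D_{S'}(G_{S'}^{\lambda'},T')}{\lambda'}+\frac{D+j}{\lambda'},$$
and the first quantity on the right is the last term of the sum for $S'$. By (\ref{down}), the total is then at most $16B'+j+\frac72B\le16B$. If $\lambda\le\lambda'$, apply (\ref{B3}) in $S$ with $h=G_S^\lambda$. By $(ii)$ and $(iii)$, which are already established for $S$,
$$2D_S(G_S^\lambda,T)/\lambda\le B+10B+5B .$$
The total is then at most $16B'+8B\le16B$.\fin

\subsection{Proof of the theorem}

We work on $\Omega_n$. If the root trims, let $S$ be its left child. Otherwise, let $S=[n]$. In the first case the root has used the best trim. In the second, $B([n])$ is less than twice the value of $B(S')+|S''|$ for any trim. Either way, $S\in\mathcal S$, and Proposition \ref{goodtrim} gives
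\begin{equation}\label{start}
B(S)+n-|S|\le CR .
\end{equation}
Write $\lambda,T,B$ for the price, plan and budget of $S$, and $G^\rho$ for $G_S^\rho$.

We first show that the plan $T$ is accurate, even though $\lambda$ need not be close to $1/t$. Let $D=D_S(T,h^\circ)$. If $\lambda\le1/t$, we use (\ref{dev}) with $\rho=\lambda$, and then (\ref{B3}) and (\ref{B1}):
\begin{align*}
r_S(T)-r_S(h^\circ)&\le e_S(T)-e_S(h^\circ)+\frac D{2\lambda}+\lambda\big(6c_S(T)+c_S(h^\circ)\big)\\
&\le7B+2\omega(K)/t .
\end{align*}
If $\lambda>1/t$, then $c_S(T)/t\le B$. We use (\ref{B2}), and (\ref{dev}) with $\rho=2/t$:
$$r_S(T)-r_S(h^\circ)\le\Big(B+\frac{tD}4+\frac{4\omega(K)}t\Big)+\Big(\frac{tD}4+12B+\frac{2\omega(K)}t\Big).$$
Here $tD/2\le(r_S(T)+r_S(h^\circ)+t\nu(t))/2$ by Fact \ref{basic}$(ii)$. In both cases, (\ref{start}) leads to
\begin{equation}\label{rT}
r_S(T)\le CR .
\end{equation}

We now pass from $T=G^{3\lambda}$ to $G^1$. Since $Z_S$ telescopes,
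$$r_S(G^1)-r_S(T)=e_S(G^1)-e_S(T)-\sum_{\rho\le\lambda}Z_S(G^\rho,G^{3\rho}).$$
Bound the term of index $\rho$ by (\ref{dev}), with that same $\rho$. Proposition \ref{inv} and (\ref{B1}) then give
\begin{align}
r_S(G^1)-r_S(T)&\le10B+\sum_{\rho\le\lambda}\Big(\frac{D_S(G^\rho,G^{3\rho})}{2\rho}+6\rho\,c_S(G^\rho)+\rho\,c_S(G^{3\rho})\Big)\nonumber\\
&\le10B+8B+30B+\tfrac53B+B .\label{rG}
\end{align}

If the root trims, extend $G^1$ by that trim and its scrap leaf, whose complexity is at most $c_S(T)\le B$. For $y\in\{0,1\}$, let $G_y\in\cT([n])$ be the resulting tree with all scrap leaves labeled $y$. These leaves contain $W(S)+n-|S|$ points. By Proposition \ref{inv} and (\ref{start})--(\ref{rG}),
$$r(G_y)\le r_S(G^1)+W(S)+n-|S|\le CR,\qquad c(G_y)\le6B\le CR .$$
At each point of $\mathbb R^d$, $g_n$ equals $G_0$ or $G_1$. So (\ref{tr}) shows that, on $\Omega_n$,
\begin{equation}\label{final}
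\cE(g_n)\le\cE(G_0)+\cE(G_1)\le C\left(\frac{r(h^\circ)}n+\frac{t\nu(t)}n+\frac{\omega(K)}{nt}\right).
\end{equation}

We have $\E r(h^\circ)=n\cE(h^\circ)$ and $\E\nu(t)=n\PP\{|f(\bX)|<t\}$, while $\PP\{\Omega_n^c\}\le n^{-2}\le\omega(K)/(nt)$. Taking expectations, and then the infimum over $h^\circ$, proves the inequality of the theorem.

Finally, $\Omega_n$ occurs for all large $n$ almost surely. For fixed $h^\circ$ and $t$, (\ref{final}) and the law of large numbers give $\limsup\cE(g_n)\le C(\cE(h^\circ)+t)$ almost surely. Every Borel set can be approximated in $\mu$-measure by a union of boxes of some $\Pi_k$, so $\cE(h^\circ)+t$ can be made arbitrarily small. Hence $L(g_n)\to L^\star$ almost surely.\fin

\section{Some technical results}

Only the last lemma of this section requires distinct coordinates. Call two trees of $\cT(S)$ \emph{equivalent} if they have the same shape, directions, labels and leaf counts. The leaf counts determine how many points go left at each node. By induction from the root, equivalent trees therefore route all points of $S$ in the same way.

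\begin{lem}\label{kraft}
With one $g$ taken from each equivalence class, $\sum_ge^{-c_S(g)}\le1/2$.
\end{lem}
\pf{Lemma \ref{kraft}}
With $k$ leaves, there are at most $4^{k-1}$ shapes, $d^{k-1}$ choices of directions and $2^k$ labelings. Summing $N^{-2}$ over each leaf count $N$, we get the bound
$$\sum_{k\ge1}(4d)^{k-1}2^k\Big(\frac{\pi^2}6\Big)^ke^{-k\ell}\le\frac14\sum_{k\ge1}\Big(\frac{4\pi^2}{3e^3}\Big)^k\le\frac12,$$
because $4\pi^2/(3e^3)<2/3$.\fin

\begin{pro}\label{noise}
Statement (\ref{sumxi}) holds with probability at least $1-n^{-2}/2$.
\end{pro}
\pf{Proposition \ref{noise}}
Condition on the $\bX_i$'s. This fixes $\mathcal S$, which has at most $n$ members, each of size at least $n/2$. For fixed $I$ and $g$, Hoeffding's inequality and Lemma \ref{kraft} give, for $x\ge0$,
$$\PP\{\xi_I(g)>x\}\le2\sum_he^{-c_I(h)-x}\le e^{-x}.$$
Thus $\E e^{\xi_I(g)/2}\le2$. Fix $S\in\mathcal S$ and $g\in\cT(S)$, and write $c=c_S(g)$. The tree $g$ has at most $2^{|g|}$ prunings. Each has at most $|g|$ blocks, whose variables $\xi_I(g)$ are independent. By Markov's inequality, (\ref{sumxi}) fails for this pair $(S,g)$ with probability at most $4^{|g|}e^{-3c}$. Since $c\ge3|g|$ and $c\ge3+2\log(n/2)$, we have $4^{|g|}\le e^{c/2}$ and $n^3\le e^{3c/2}$. The probability is therefore at most $n^{-3}e^{-c}$. Sum over the classes of $g$ by Lemma \ref{kraft}, and then over $S$.\fin

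\begin{pro}\label{transfer}
For any distribution of $(\bX,Y)$, with probability at least $1-n^{-2}/2$, all $g\in\cT([n])$ satisfy $n\cE(g)\le3r(g)+14c(g)$.
\end{pro}
\pf{Proposition \ref{transfer}}
Let $\bX'_1,\ldots,\bX'_n$ be an independent sample from $\mu$, and let $\tilde c(g)$ be the complexity of $g$ on the $2n$ pooled points. For a function $\phi_g(\bx)=\phi(\bx,g(\bx))$ with values in $[0,1]$, put
$$\Delta(\phi)=\max_g\Big(\sum_{i=1}^n\big(\phi_g(\bX_i')-3\phi_g(\bX_i)\big)-2\tilde c(g)\Big).$$
Exchange $\bX_i$ and $\bX_i'$ with probability $1/2$, independently for each $i$. This changes neither the joint law nor $\tilde c$. For $u,v\in[0,1]$,
$$\tfrac12\big(e^{(v-3u)/2}+e^{(u-3v)/2}\big)=e^{-(u+v)/2}\cosh(u-v)\le1,$$
since $\cosh z\le e^{z^2/2}$ and $(u-v)^2\le u+v$. Replacing the maximum by a sum over equivalence classes and applying Lemma \ref{kraft}, we find $\E e^{\Delta(\phi)/2}\le1/2$. Let $\Delta_1$ correspond to $\phi_g=|f|\mathbf 1_{[g\ne g^\star]}$, and $\Delta_2$ to $\phi_g=g$.

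Take $g\in\cT([n])$. Let $N(A)\ge1$ and $N'(A)$ be the counts of the two samples in the leaf $A$, and let $m(A)=(N'(A)-3N(A))_+$. Relabeling $g$ with $1$ exactly where $m(A)>0$ shows that $\sum_Am(A)\le2\tilde c(g)+\Delta_2$. Next, $N(A)+N'(A)\le N(A)(4+m(A))$, and $2\log(4+m)\le4+m/4$ for $m\ge0$. Therefore
$$\tilde c(g)\le c(g)+4|g|+\tilde c(g)/2+\Delta_2/4 .$$
As $|g|\le c(g)/3$, this gives $\tilde c(g)\le5c(g)+\Delta_2/2$, and so
$$\sum_{i=1}^n|f(\bX_i')|\mathbf 1_{[g(\bX_i')\ne g^\star(\bX_i')]}-3r(g)-10c(g)\le\Delta_1+\Delta_2 .$$
Integrating over the second sample, we obtain
$$\Lambda:=\sup_{g\in\cT([n])}\big(n\cE(g)-3r(g)-10c(g)\big)\le\E[\Delta_1+\Delta_2\,|\,\bX_1,\ldots,\bX_n].$$
The supremum is measurable, because thresholds can be approached from above by rationals. The Jensen and Cauchy--Schwarz inequalities give $\E e^{\Lambda/4}\le1/2$. Hence $\PP\{\Lambda>8\log n\}\le n^{-2}/2$. It remains to note that $8\log n\le4c(g)$ by Fact \ref{basic}$(i)$.\fin

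\begin{lem}\label{round}
Assume that no two points of $S$ share a coordinate value, and let $\lambda=\lambda(S)$. For every tree $h^\circ$, there is a tree $h\in\cT(S)$, all of whose cuts are preserving, such that $|h|\le|h^\circ|$ and $D_S(h,h^\circ)\le2\lambda|h^\circ|$.
\end{lem}
\pf{Lemma \ref{round}}
We modify $h^\circ$ from the root down. Suppose that an internal node receives $\lambda q$ points, where $3$ does not divide $q$. Call $p\in\{0,\ldots,q\}$ allowed if $p\in\{0,q\}$ or $p\equiv2q\pmod3$. In the latter case, neither $p$ nor $q-p$ is divisible by $3$. Consecutive allowed values differ by at most $3$. We may thus move the threshold past at most $2\lambda$ of the points, so that $\lambda p$ of them go left for some allowed $p$.

If $0<p<q$, the cut is preserving, and we continue in both subtrees. If $p\in\{0,q\}$, we delete the test and continue in the subtree that receives all the points. A point that is never diverted ends in its original leaf, and fewer than $|h^\circ|$ thresholds are moved.\fin

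\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item J.-Y. Audibert and A.B. Tsybakov (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.
\item A.R. Barron (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, Kluwer.
\item G. Biau and L. Devroye (2013). Cellular tree classifiers. \emph{Electron. J. Statist.} 7, 1875--1912. arXiv:1301.4679.
\item G. Biau and L. Devroye (2014). Cellular tree classifiers. In \emph{Algorithmic Learning Theory}, Springer.
\item P. Binev, A. Cohen, W. Dahmen and R. DeVore (2014). Classification algorithms using adaptive partitioning. \emph{Ann. Statist.} 42. arXiv:1411.0839.
\item G. Blanchard, C. Sch\"afer, Y. Rozenholc and K.-R. M\"uller (2007). Optimal dyadic decision trees. \emph{Mach. Learn.} 66, 209--241.
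\item L. Breiman, J.H. Friedman, R.A. Olshen and C.J. Stone (1984). \emph{Classification and Regression Trees}. Wadsworth.
\item D.L. Donoho (1997). CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1870--1911.
\item A. Goldenshluger and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.
\item V. Koltchinskii (2006). Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.} 34, 2593--2656.
\item O. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item G. Lecu\'e (2006). Optimal oracle inequality for aggregation of classifiers under low noise condition. arXiv:math/0603526.
\item E. Mammen and A.B. Tsybakov (1999). Smooth discrimination analysis. \emph{Ann. Statist.} 27, 1808--1829.
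\item Y. Mansour and D. McAllester (2000). Generalization bounds for decision trees. In \emph{Proceedings of COLT}.
\item P. Massart and \'E. N\'ed\'elec (2006). Risk bounds for statistical learning. \emph{Ann. Statist.} 34, 2326--2366.
\item C. Scott and R. Nowak (2006). Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory} 52, 1335--1353.
\item V.N. Vapnik and A.Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.
\item Z. Xu, Y. Cai and Y.S. Tan (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
\item Z. Xu, S. Ghosh and Y.S. Tan (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
\end{list}

\end{document}
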